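# How Many Series Must Mix Jointly? Sharp Limits for Quantile Partial Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Lee state their theory of quantile partial correlation (QPC) screening under a mixing condition on single series or on pairs. A QPC with $r$ controls, however, involves $r+2$ series. This paper studies what is possible when every $k$ series are jointly geometrically $\beta$-mixing, for $2\le k\le r+1$. We assume bounded data, a well-conditioned design with bounded fourth moments, and a bounded conditional density that is locally positive and Lipschitz. We also restrict growth, for example to $r^4k^3\le n^{1-\zeta}$ with polynomially many QPCs. The worst-case error of the sample QPC then has exact order $1/k$. The best error attainable by any estimator has exact order $1/k^2$, and a smoothed QPC attains it. Neither order depends on the number of controls or improves with the sample size. Below signal strength of order $1/k^2$, no rule that discards most predictors has the sure screening property. The case $k=2$ shows that the two main theorems of Chen and Lee need a stronger dependence assumption than the one stated.

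**Keywords:** variable screening; quantile partial correlation; $\beta$-mixing; minimax lower bound; polynomial approximation.

## 1 Introduction

Since Adrian, Boyarchenko, and Giannone (2019), the lower conditional quantiles of output growth have been a standard forecasting target. Hundreds of series are available as predictors, so a forecaster has to screen them. Any guarantee for this step needs an assumption on serial dependence. Such an assumption is easier to defend for a few series at a time than for a whole database.

Screening theory begins with Fan and Lv (2008), and Yousuf (2018) develops it for mean regression with time series. For quantiles, Ma, Li, and Tsai (2017) screen independent data with the QPC of Li, Li, and Tsai (2015). Chen and Lee (2022) extend this method to $\beta$-mixing data. With at most $r_n$ controls, they state the uniform rate $r_n^{1/2}n^{-\kappa}$ for $\kappa<1/4$, and deduce sure screening. Their assumption 3.1 concerns each predictor separately. In the revision, Chen and Lee (2024), it concerns each pair formed by the response and one predictor. The proofs in Chen and Lee (2022) use mixing of the response, the candidate and all controls together.

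For least squares, pairs are enough, because a partial correlation is a function of second moments. The quantile score involves the sign of a linear combination of many series. It is therefore unclear whether mixing of small groups says anything about it.

This paper answers that question. Suppose that every $k$ series mix jointly, where $2\le k\le r+1$. Under the regularity and growth conditions of section 3, we prove three results.

1. The sample QPC has error at most $C/k$, with $C$ independent of $r$. Its error can be $c/k$ even when every $k$ series are i.i.d. and the linear quantile model holds given the entire past.
2. A QPC smoothed at a bandwidth of order $1/k$ has error at most $C/k^2$. No estimator improves this order, so the sample QPC is suboptimal by a factor of order $k$.
3. When inactive predictors have zero QPC, $1/k^2$ is also the boundary for screening. Above it, thresholding the smoothed QPC recovers the model. Below it, every rule that discards most predictors can fail.

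The lower bounds hold under the assumptions of Chen and Lee. The upper bounds add a moment condition on the design and cover a smaller range of $r$ than theirs. We know of no earlier lower bound in terms of $k$, and of no earlier proof of an upper bound without joint mixing of all $r+2$ series.

Several ideas are borrowed. Hiding dependence in a parity goes back to Bernstein's example of pairwise independence. Bogdanov, Ishai, Viola, and Williamson (2016) relate laws with equal $k$-dimensional marginals to polynomial approximation. Diakonikolas et al. (2010) use sandwiching polynomials for halfspaces under $k$-wise independence, a device already present in the Chebyshev–Markov–Stieltjes inequalities. Shalizi and Kontorovich (2013) study learning from one path of a mixture of mixing processes. Convolution smoothing of quantile regression is developed by Fernandes, Guerre, and Horta (2021) and He, Pan, Tan, and Zhou (2023). Here smoothing has a different purpose: it removes the high frequencies of the score, whose serial dependence the assumption does not control.

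Section 2 defines the estimators. Section 3 proves the upper bounds, and section 4 constructs the matching examples. Section 5 applies both to screening, and section 6 concludes. The lemmas are proved in the appendix.

We write $\rho_\tau(e)=e(\tau-1(e<0))$ and $\psi_\tau(e)=\tau-1(e<0)$ for a fixed $\tau\in(0,1)$, and put $s_\tau=\sqrt{\tau(1-\tau)}$. The sample average is $E_n$, the stationary expectation is $E$, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c$ and $C$ may change between lines. They never depend on $n$, $p$, $r$ or $k$.

## 2 Model and QPC estimators

We observe $Z_i=(Y_{i+1},X_i)$, $i=1,\dots,n$, from a strictly stationary process with $X_i\in\mathbb R^p$ and $p\ge2$. Its law may depend on $n$. A generic observation is $(Y,X)$, and $X_j$ is its $j$-th predictor. The linear quantile model is
$$Q_Y(\tau\mid X)=X^T\beta,\tag{1}$$
and predictor $j$ is active if $\beta_j\ne0$. All our examples satisfy (1). The upper bounds do not need it.

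For a pair $(j,S)$ with $j\notin S$, write $V=X_j$ and $W=X_S$. Let $\alpha^0$ minimize $E\rho_\tau(Y-W^T\alpha)$ and let $\theta^0$ minimize $E(V-W^T\theta)^2$. Put $\varepsilon=Y-W^T\alpha^0$, $R=V-W^T\theta^0$ and $\sigma^2=ER^2$. Let $\hat\alpha$, $\hat\theta$ and $\hat\sigma^2$ be the sample versions, with any choice of minimizers. The population and sample QPCs are
$$q_{j|S}=\frac{E[\psi_\tau(\varepsilon)R]}{s_\tau\sigma},\qquad \hat q_{j|S}=\frac{E_n[\psi_\tau(Y-W^T\hat\alpha)(V-W^T\hat\theta)]}{s_\tau\hat\sigma}.$$

To define the smoothed QPC, take the probability density $K$ and the score $\varphi_h$ given by
$$K(x)=\frac{3}{2\pi}\Big(\frac{\sin x}{x}\Big)^4,\qquad \varphi_h(e)=\tau-1+\int_{-\infty}^{e/h}K(x)\,dx .$$
Let $\tilde\alpha$ solve $E_n[\varphi_h(Y-W^T\alpha)W]=0$. A solution exists because $\varphi_h$ is the derivative of a convex coercive loss. Set
$$\tilde q_{j|S}=\frac{E_n[\varphi_h(Y-W^T\tilde\alpha)(V-W^T\hat\theta)]}{s_\tau\hat\sigma}.$$
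Both estimators are set to zero if $\hat\sigma=0$. By the Cauchy–Schwarz inequality, all three quantities are at most $1/s_\tau$ in absolute value.

## 3 Theory of QPC under mixing of order $k$

Let $\mathcal F$ be a nonrandom family of pairs $(j,S)$ with $|S|\le r$. For a given pair, a *unit form* is a variable $u=(W^T,V)v$ with $\|v\|=1$. Fix $M\ge1$ and positive constants $c_0,a,\zeta$. The first four assumptions are imposed on every pair in $\mathcal F$.

**Assumption 3.1.** *Any collection of at most $k$ of the component series of $(Y,W,V)$ is jointly $\beta$-mixing, with $\beta(\ell)\le e^{-c_0\ell}$.*

**Assumption 3.2.** *The variables $|Y|$, $\max_l|X_l|$, $|W^T\alpha^0|$ and $|W^T\theta^0|$ are at most $M$.*

**Assumption 3.3.** *Every unit form satisfies $Eu^2\ge1/M$ and $Eu^4\le M$.*

**Assumption 3.4.** *Given $X$, the residual $\varepsilon$ has a density $g(\cdot\mid X)\le M$. On $[-1/M,1/M]$ this density is $M$-Lipschitz and at least $1/M$.*

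**Assumption 3.5.** *We have $2\le k\le r+1$, and one of the following holds:*

*(a) $|\mathcal F|\le n^a$ and $r^4k^3\le n^{1-\zeta}$;*

*(b) $r^k\log p\le n^{1-\zeta}$.*

**Remark 1.** Assumptions 3.2–3.4 parallel those of Chen and Lee. Assumption 3.3 is stronger than theirs, since it covers the candidate and bounds fourth moments. In assumption 3.5 one may always lower $k$ or enlarge $r$. Case (b) allows exponentially many predictors. It also allows $\mathcal F$ to contain all pairs with $|S|\le r$, and so covers conditioning sets chosen by forward selection.

Assumption 3.1 gives no direct control of $\psi_\tau(\varepsilon)$. It does control polynomials of low degree, because each monomial involves few series. Let $B=4M$ and let $T_l$ be the Chebyshev polynomial of degree $l$. For $d\ge3$ define
$$\eta_d=\max\big|(E_n-E)[T_l(\varepsilon/B)\,\Pi]\big|,\qquad \mathcal E_d=\Big\{\eta_d\le\frac1{r^2d\log d}\Big\}.$$
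The maximum is over pairs in $\mathcal F$, degrees $0\le l\le d$, and products $\Pi$ of at most four entries of $(W,V)$. Repeated entries and the empty product are allowed.

**Lemma 1.** *Under assumptions 3.1–3.3 and 3.5, there are constant integers $s\ge2$ and $k_0$ with the following property. If $k\ge k_0$ and $d=\lfloor k/(2s)\rfloor$, then $P(\mathcal E_d)\ge1-C/n$.*

The next three lemmas are deterministic. They hold under assumptions 3.2–3.4, for each pair in $\mathcal F$.

**Lemma 2.** *Let $3\le d\le r$ and suppose that $\mathcal E_d$ occurs. The sample and population Gram matrices of $(W,V)$ differ by at most $2/d^2$ in operator norm. For every interval $I$ and unit form $u$,*
$$\big|(E_n-E)[1(\varepsilon\in I)\,G]\big|\le\delta,\qquad G\in\{1,u,u^2,u^4\},\tag{2}$$
*where $\delta=C/d$. If $h\ge10B/d$, then also*
$$\big|(E_n-E)[\varphi_h(\varepsilon)u]\big|\le C/d^2 .\tag{3}$$

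**Lemma 3.** *If (2) holds with $\delta>0$ below a small constant, then $E_n|\psi_\tau(Y-W^T\hat\alpha)-\psi_\tau(\varepsilon)|\le C\delta$.*

**Lemma 4.** *There are constants $A_1$ and $h_0>0$ such that, under the conditions of lemma 2 and for $A_1/d\le h\le h_0$, every unit form satisfies*
$$\big|E_n[\varphi_h(\varepsilon)u]-E[\psi_\tau(\varepsilon)u]\big|\le Ch^2 .$$
*In addition, $E_n|\varphi_h(Y-W^T\tilde\alpha)-\varphi_h(\varepsilon)|\le Ch^2$.*

Combining the lemmas gives the upper bounds.

**Theorem 1.** *Let assumptions 3.1–3.5 hold. There are constants $A$ and $C$, depending only on $\tau,M,c_0,a,\zeta$, such that for $h=A/k$, with probability at least $1-C/n$,*
$$\max_{(j,S)\in\mathcal F}|\hat q_{j|S}-q_{j|S}|\le\frac Ck,\qquad \max_{(j,S)\in\mathcal F}|\tilde q_{j|S}-q_{j|S}|\le\frac C{k^2}.$$

*Proof.* Take $A=4sA_1$. Since all the QPCs are bounded, we may assume that $k$ exceeds any given constant. With $d$ as in lemma 1, we then have $k/(4s)\le d\le r$ and $A_1/d\le h\le h_0$. We work on $\mathcal E_d$ and fix a pair.

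The population Gram matrix has its eigenvalues in $[1/M,M]$. Hence $\sigma^2\ge1/M$, and $R$ is a bounded multiple of a unit form. The Gram bound of lemma 2 gives
$$\|\hat\theta-\theta^0\|+|\hat\sigma^2-\sigma^2|+E_n|W^T(\hat\theta-\theta^0)|\le C/d^2 .$$
Since $|R|\le2M$, the numerators of $\hat q_{j|S}$ and $q_{j|S}$ differ by at most
$$E_n|W^T(\hat\theta-\theta^0)|+2M\,E_n|\psi_\tau(Y-W^T\hat\alpha)-\psi_\tau(\varepsilon)|+|(E_n-E)[\psi_\tau(\varepsilon)R]| .$$
This is at most $C/d$ by (2) and lemma 3. The numerators of $\tilde q_{j|S}$ and $q_{j|S}$ differ by at most
$$E_n|W^T(\hat\theta-\theta^0)|+2M\,E_n|\varphi_h(Y-W^T\tilde\alpha)-\varphi_h(\varepsilon)|+|E_n[\varphi_h(\varepsilon)R]-E[\psi_\tau(\varepsilon)R]| .$$
This is at most $C/k^2$ by lemma 4. The denominators are bounded away from zero and differ by at most $C/k^2$, so both bounds follow. ∎

**Remark 2.** Suppose that $|\mathcal F|\le n^a$ and $r\le n^\gamma$ with $\gamma<1/4$. Under assumptions 3.1–3.4, theorem 1 shows that the sample QPC is uniformly consistent whenever $k\to\infty$, however slowly.

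## 4 Lower bounds

All examples come from one family of laws. Constants in this section depend only on $\tau$.

Let $k\ge2$, $p\ge k$, $m=k-1$ and $L=5/\min(\tau,1-\tau)$. Let $X$ be uniform on $\{-1,1\}^p$, and put
$$U=\frac1m\sum_{l=1}^mX_l,\qquad \omega=\frac{\pi m}2,\qquad H(y,X)=\chi(y)\cos(\omega(y-U)).$$
Here $\chi$ is a fixed smooth function that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. There is a constant $C_\chi\ge1$ with $|\partial_yH|\le C_\chi m$ and $|\partial_y^2H|\le C_\chi m^2$. Set
$$\lambda_*=\frac1{2LC_\chi m},\qquad \mu=\frac{\lambda_*}{s_\tau},\qquad\text{so that}\quad \frac ck\le\mu\le\frac1m .$$

Let $F_0$ be the uniform distribution function on $[-\tau L,(1-\tau)L]$. For $k\le j\le p$, $|b|\le1$ and $|\lambda|\le\lambda_*$, define the law $P_{j,b,\lambda}$ of $(Y,X)$ by
$$P(Y\le y\mid X)=F_0(y-U-bX_j)-\lambda X_jH(y,X).\tag{4}$$
The first term has density $1/L$ on an interval containing $[-3,3]$. The second changes this density by at most $1/(2L)$, and only inside $[-3,3]$. Thus (4) is a distribution function. We record three properties.

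*Marginals.* For $x=\pm1$ we have $e^{-\mathrm i\pi x/2}=-\mathrm ix$. Therefore
$$X_jH(y,X)=\chi(y)\cos(\omega y-\pi m/2)\,X_1\cdots X_mX_j .$$
The perturbation vanishes when any one of $Y,X_1,\dots,X_m,X_j$ is integrated out. These are $k+1$ variables, so no $k$-dimensional marginal depends on $\lambda$.

*Population QPCs.* For any function $w$ of $X$ with $|w|\le1$, equation (4) gives
$$E[\psi_\tau(Y-U-w)\mid X]=\frac{bX_j-w}L+\lambda X_j\cos(\omega w).\tag{5}$$
Take the conditioning sets $S_l=\{1,\dots,m\}\setminus\{l\}$. Write $\mathcal F_0=\{(l,S_l):l\le p\}$ and $q_l=q_{l|S_l}$. By (5), the first-order condition for $\alpha^0$ holds at the index $U$ when $l>m$, and at $U-X_l/m$ when $l\le m$. The solution is unique because the density is positive near these indices. Since $\theta^0=0$,
$$q_l=\frac1{Lms_\tau}\ \ (l\le m),\qquad q_j=\frac{b/L+\lambda}{s_\tau},\qquad q_l=0\ \text{ otherwise}.\tag{6}$$

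*Regularity.* On its support, the conditional density lies in $[1/(2L),3/(2L)]$. If $|\lambda|\le\lambda_*/m$, it is also 1-Lipschitz there. Unit forms have $Eu^2=1$ and $Eu^4\le3$. For such $\lambda$, assumptions 3.2–3.4 therefore hold for $\mathcal F_0$ with $M=2L$.

To obtain a time series, fix a distribution on $[-\lambda_*,\lambda_*]$ with mean $\bar\lambda$, and a number $\pi_0\in[0,n^{-2}]$. Let $(\lambda_i)$ be the stationary chain that is redrawn from this distribution with probability $\pi_0$ in each period, and otherwise stays put. Given the chain, draw $Z_i\sim P_{j,b,\lambda_i}$ independently.

The resulting process has stationary law $P_{j,b,\bar\lambda}$. Any $k$ of its series are jointly i.i.d. over time, so assumption 3.1 holds for every $c_0$. The whole predictor vector is also i.i.d. With probability at least $1-1/n$, no redraw occurs during the sample.

If $\pi_0=0$, the process does not depend on $n$. If $\pi_0>0$, it is ergodic, and all its series are jointly $\beta$-mixing with $\beta(\ell)\le(1-\pi_0)^\ell$.

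### 4.1 DGP for the sample QPC

We first locate the sample QPC within one regime.

**Lemma 5.** *For an i.i.d. sample from $P_{j,b,\lambda}$, with $|b|\le1$ and $|\lambda|\le\lambda_*$, and for $0<x\le1/m$,*
$$P\Big(\Big|\hat q_j-\frac{b/L+\lambda}{s_\tau}\Big|>x\Big)\le\frac{Ck^2}{nx^2}.$$

Now take $j=k$, and let $\lambda_i=\pm\lambda_*$ with equal probabilities.

**Theorem 2.** *For every $|b|\le1$, this process satisfies model (1) and assumptions 3.1–3.4 for $\mathcal F_0$, and*
$$P\big(|\hat q_k-q_k|\ge\mu/2\big)\ge1-Ck^4/n .$$

*(i) If $b=1/m$, model (1) also holds conditionally on $X_i$ and the entire past $(Z_t)_{t<i}$.*

*(ii) If $b=L\lambda_*$, the active set is $\{1,\dots,k\}$. Active predictors have QPC at least $\mu$, and all others have QPC zero. Nevertheless, for $0<x\le1/m$,*
$$P(|\hat q_k|\le x)\ge\frac12-\frac1n-\frac{Ck^2}{nx^2}.$$

*Proof.* Here $\bar\lambda=0$. By (5) and (6), the conditional quantile is $U+bX_k$ and $q_k=b/(Ls_\tau)$. Condition on $\lambda_1=\pm\lambda_*$ and on the absence of redraws. The sample is then i.i.d., and lemma 5 places $\hat q_k$ near $q_k\pm\mu$. Taking $x=\mu/2$ proves the first bound.

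For (i), put $w=X_k/m$ in (5). Since $\cos(\pi/2)=0$, the right side vanishes for every $\lambda$. Thus $U+X_k/m$ is the conditional quantile given the past, the current predictors and the whole chain. Averaging over the chain proves the claim.

For (ii), equation (6) gives the population values, including $q_k=\mu$. The regime $\lambda_1=-\lambda_*$ has probability $1/2$, and in it lemma 5 places $\hat q_k$ near zero. ∎

**Remark 3.** Take $k=p=2$ and $\pi_0=0$ in part (ii). Every pair of series is i.i.d. Assumptions 3.1–3.6 of Chen and Lee (2022, 2024) hold for large $n$ with $r_n=1$. We read their density condition on the support, as any positive lower bound on a density must be read.

The estimation error stays bounded away from zero. Moreover, any threshold $Cn^{-\kappa}$ with $\kappa<1/4$ discards the active predictor $X_2$ with probability at least $1/2-o(1)$. Their theorems 1 and 2 therefore fail under the mixing assumption as stated. The example does not contradict versions that assume a fixed joint mixing rate for $(Y,W,V)$.

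### 4.2 DGP for arbitrary procedures

Let $\mathcal D_0$ be the i.i.d. process with $b=\lambda=0$, which does not depend on $j$. For $k\le j\le p$, let $\mathcal D_j$ be the process built from $P_{j,0,\lambda}$ with
$$P(\lambda_i=\lambda_*)=1/k,\qquad P(\lambda_i=0)=1-1/k .$$

**Theorem 3.** *Let $k\ge2$, $p\ge k$ and $n\ge5$. These processes satisfy model (1) and assumptions 3.1–3.4 for $\mathcal F_0$. Under $\mathcal D_j$ with $j\ge k$, the active set is $\{1,\dots,m,j\}$. Its members have QPC at least $\mu/k\ge c/k^2$, and all other predictors have QPC zero. Moreover:*

*(i) For every estimator $T$, one of $\mathcal D_0$ and $\mathcal D_k$ gives $P\big(|T-q_k|\ge\mu/(2k)\big)\ge1/5$.*

*(ii) Every rule, possibly randomized, that retains at most $D$ predictors omits an active predictor under some $\mathcal D_j$, $j\ge k$, with probability at least*
$$\Big(1-\frac1k\Big)\Big(1-\frac1n\Big)\Big(1-\frac D{p-k+1}\Big).$$

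*Proof.* The properties of $\mathcal D_0$ are immediate. Under $\mathcal D_j$ we have $\bar\lambda=\lambda_*/k\le\lambda_*/m$, so the regularity property applies. By the intermediate value theorem, some $\beta_j\in(0,L\bar\lambda]$ solves $\beta_j/L=\bar\lambda\cos(\omega\beta_j)$. Then (5) vanishes at $w=\beta_jX_j$, and the conditional quantile is $U+\beta_jX_j$. The QPC values follow from (6).

Let $w_0=(1-1/k)(1-1/n)\ge2/5$. With probability at least $w_0$, we have $\lambda_1=\dots=\lambda_n=0$. On this event the sample has exactly its $\mathcal D_0$ law. Hence every event $\mathcal A$ determined by the sample and an independent randomization satisfies
$$P_{\mathcal D_j}(\mathcal A)\ge w_0P_{\mathcal D_0}(\mathcal A).\tag{7}$$

For (i), the target is $0$ under $\mathcal D_0$ and $\mu/k$ under $\mathcal D_k$. Put $\mathcal A=\{|T|<\mu/(2k)\}$. The two error probabilities sum to at least $P_{\mathcal D_0}(\mathcal A^c)+w_0P_{\mathcal D_0}(\mathcal A)\ge2/5$.

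For (ii), the probabilities under $\mathcal D_0$ of retaining predictors $k,\dots,p$ sum to at most $D$. Some $j$ is therefore retained with probability at most $D/(p-k+1)$. Apply (7) to the event that this $j$ is omitted. ∎

The examples use at most $k-1\le r$ controls, and assumption 3.5 implies $k^4/n\to0$. For $M\ge2L$ and $p\ge k$, both orders in theorem 1 are thus sharp throughout its range.

## 5 Application: limits of variable screening

Fix one conditioning set $S_j$ for each predictor. Say that a process satisfying (1) has *signal* $\nu$ if $|q_{j|S_j}|\ge\nu$ for every active $j$ and $q_{j|S_j}=0$ for every inactive $j$.

**Corollary 1.** *Let assumptions 3.1–3.5 hold for the pairs $(j,S_j)$, and take $h$ and $C$ from theorem 1. If the signal is $\nu>2C/k^2$, then $\{j:|\tilde q_{j|S_j}|\ge\nu/2\}$ equals the active set with probability at least $1-C/n$. The same holds for the sample QPC if $\nu>2C/k$.*

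*Conversely, let $M\ge2L$ and $p\ge2k$, and use the pairs $\mathcal F_0$. At signal $\mu/k$, every rule retaining $o(p)$ predictors has worst-case probability at least $1-1/k-o(1)$ of omitting an active one. At signal $\nu=\mu$, thresholding the sample QPC at $\nu/2$ has worst-case omission probability at least $1/2-o(1)$.*

*Proof.* The first two claims follow from theorem 1. The third is theorem 3(ii), and the last is theorem 2(ii) with $x=\mu/4$. ∎

The third claim includes forward QPC selection stopped after $o(p)$ steps, with any second-stage selector. We can also say how much joint mixing the rate stated by Chen and Lee requires.

**Corollary 2.** *Fix $0<\kappa<1/4$, $0\le\gamma<2\kappa$ and $M\ge2L$. Let $r_n=\lceil n^\gamma\rceil<p_n$, $\nu_n=r_n^{1/2}n^{-\kappa}$ and $k_n\ge2$. Consider the statement that*
$$\max_j|\hat q_{j|S_j}-q_{j|S_j}|=O_P(\nu_n)$$
*for every sequence of processes and nonrandom sets with $|S_j|\le r_n$ that satisfy assumptions 3.1–3.4 with $k=k_n$. This statement implies that, for some $c>0$ and all $n$,*
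$$k_n\ge\min\{r_n+2,\ c/\nu_n\}.\tag{8}$$
*If $\kappa\le1/8$ and $p_n\le n^a$, the statement is equivalent to (8).*

*Proof.* If (8) fails for every $c$, then $k_n\le r_n+1$ and $k_n\nu_n\to0$ along a subsequence. Along it $k_n^4/n\to0$. Theorem 2 then gives an error of order at least $1/k_n\gg\nu_n$, with probability tending to one.

Conversely, assume (8), and put $k'=\lceil c/\nu_n\rceil$ and $r'=\max(r_n,k')$. Assumption 3.1 holds with $k=k'$. Indeed, either $k_n\ge k'$, or all the series belonging to a pair are jointly mixing. Also $r'^4k'^3\le C\max(n^{3\kappa+5\gamma/2},n^{7\kappa})$, and both exponents are below one. Theorem 1 applies with $(k',r')$ for large $n$. ∎

When $\gamma<2\kappa/3$, condition (8) reads $k_n\ge r_n+2$ for large $n$. In this range, the stated rate can fail even if every $r_n+1$ series are jointly i.i.d.

## 6 Conclusion

Under our regularity and growth conditions, joint mixing of every $k\le r+1$ series determines a QPC to order $1/k^2$ and no better. The sample QPC achieves only order $1/k$, and smoothing closes the gap. The examples are worst cases and make no claim about any macroeconomic dataset. We have not determined whether the upper bounds hold without the fourth moment condition, or for $r$ between $n^{1/4}$ and $n^{1/2}$.

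## A Proofs

### A.1 Proof of lemma 1

Let $s\ge\max\{2,4(a+2)/\zeta\}$ be an even integer. Choose $k_0\ge\max(8s,22)$ so large that $r\ge k_0-1$ implies $3M^{3/2}\le\sqrt r$ and $2M^4\le r$. Then $d\ge3$, $s(d+4)\le k$, $2d+11\le k$ and $d+4\le r$.

Fix a function $F=T_l(\varepsilon/B)\Pi$ in the definition of $\eta_d$. It satisfies $|F|\le M^4$. By assumptions 3.2 and 3.3, $\|\alpha^0\|^2\le M\,E(W^T\alpha^0)^2\le M^3$. Hence $\varepsilon/B$ is a linear form in the entries of $(Y,W)/M$ whose coefficients have absolute sum at most $M^{3/2}\sqrt r$.

The coefficients of $T_l$ have absolute sum at most $3^l$. Therefore $F$ and $\xi_i=F(Z_i)-EF$ are linear combinations of monomials of degree at most $d+4$ in the entries of $(Y,W,V)/M$. Each monomial is bounded by one, and the coefficients have absolute sum at most
$$2M^4(3M^{3/2}\sqrt r)^d\le r^{d+1}.$$

*Case (a).* Take two products of the $\xi_i$, with at most $s$ factors in total. Suppose that the first involves times at most $t$, and the second times at least $t+\ell$. Expand both into monomials. Each resulting covariance involves at most $s(d+4)\le k$ series, so it is at most $4e^{-c_0\ell}$ in absolute value. The covariance of the two products is thus at most $4r^{s(d+1)}e^{-c_0\ell}$ in absolute value.

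Split $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $\Sigma$ be the sum of the $\xi_i$ over the odd blocks. Let $\Sigma^*$ be the sum of independent copies of these block sums. Expanding the $s$-th powers and factoring off one block at a time gives
$$|E\Sigma^s-E(\Sigma^*)^s|\le4s\,n^s(2M^4)^sr^{s(d+1)}e^{-c_0\ell}.$$
Since $r\le n$, this is at most one for $\ell=\lceil Cd\log n\rceil$. Hoeffding's inequality gives $E(\Sigma^*)^s\le C(n\ell)^{s/2}$. Treating the even blocks in the same way, we obtain
$$E|(E_n-E)F|^s\le C(d\log n/n)^{s/2}.$$
By Markov's inequality, $|(E_n-E)F|$ exceeds $1/(r^2d\log d)$ with probability at most
$$C\big(r^4d^3(\log n)^3/n\big)^{s/2}\le Cn^{-\zeta s/4}\le Cn^{-a-2}.$$
There are at most $n^a(d+1)(r+2)^4\le Cn^{a+1}$ functions $F$. A union bound finishes this case.

*Case (b).* We use theorem 1 of Merlevède, Peligrad, and Rio (2009). For $n\ge4$ centered variables bounded by 2, with strong mixing coefficients at most $e^{-c_0\ell}$, it bounds the probability that the sum exceeds $y$ in absolute value by
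$$2\exp\{-cy^2/(n+y\log n\log\log n)\}.$$

Put $x=r^{-d-5}$. If the sample mean of every monomial above is within $x$ of its expectation, then $\eta_d\le r^{-4}$ and $\mathcal E_d$ occurs. There are at most $(p+2)^{d+4}\le p^{2(d+4)}$ such monomials, and each involves at most $k$ series. Moreover,
$$nx^2\ge nr^{1-k}\ge(d+4)n^\zeta\log p .$$
Hence
$$P(\mathcal E_d^c)\le2\exp\big\{-(d+4)(\log p)\big(cn^\zeta/(\log n)^2-2\big)\big\},$$
which is at most $1/n$ for large $n$. Enlarging $C$ covers the remaining $n$. ∎

### A.2 Proof of lemma 2

The entries of the two Gram matrices differ by at most $\eta_d$. Their difference therefore has operator norm at most $(r+1)\eta_d\le2/d^2$.

The coefficients of a unit form have absolute sum at most $\sqrt{r+1}$. For $Q=\sum_{l\le d}a_lT_l(\cdot/B)$ and an integer $0\le t\le4$, it follows that
$$|(E_n-E)[Q(\varepsilon)u^t]|\le(r+1)^{t/2}\eta_d\sum_l|a_l| .\tag{9}$$

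We use Selberg's polynomials (Montgomery, 1994, chapter 1). For each arc $J$ of $\mathbb R/2\pi\mathbb Z$, there are real trigonometric polynomials $S^-\le1_J\le S^+$ of degree at most $d$ with $\int_0^{2\pi}(S^+-S^-)=4\pi/(d+1)$. Their $l$-th Fourier coefficients have modulus at most $1/(d+1)+\min\{1,1/(\pi|l|)\}$.

Take $J=\{z\in[0,\pi]:B\cos z\in I\}$, and define $Q^\pm(B\cos z)=S^\pm(z)+S^\pm(-z)$. These are algebraic polynomials of degree at most $d$, and their Chebyshev coefficients have absolute sum at most $C\log d$. They satisfy
$$Q^-\le1_I\le Q^+\ \text{ on }(-B,B),\qquad \int_{-B}^B(Q^+-Q^-)\le\frac{4\pi B}{d+1}.$$

Note that $|\varepsilon|\le B/2$. For each nonnegative function $G\in\{1,u^2,u^4,(1\pm u)^2\}$, inequality (9) and the bound $g\le M$ give
$$E_n[1_I(\varepsilon)G]\le E[Q^+(\varepsilon)G]+\frac Cd\le E[1_I(\varepsilon)G]+\frac{4\pi BM}{d+1}EG+\frac Cd .$$
The polynomial $Q^-$ gives the reverse bound. Since $4u=(1+u)^2-(1-u)^2$, this proves (2).

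For (3), note that $K$ is entire and $|K(z)|\le e^{4|\mathrm{Im}\,z|}$. Integrating vertically from the real axis gives $|\varphi_h(z)|\le2e^{4|\mathrm{Im}\,z|/h}$. Inside the Bernstein ellipse with parameter $e$ we have $|\mathrm{Im}\,z|<1.2$. Hence $|\varphi_h(Bz)|\le2e^{d/2}$ there.

An analytic function bounded by $N$ in this ellipse has Chebyshev coefficients $|a_l|\le2Ne^{-l}$ (Trefethen, 2013, theorem 8.1). Truncating the Chebyshev series of $\varphi_h$ at degree $d$ thus causes an error of at most $4e^{-d/2}$ on $[-B,B]$.

The function $z\mapsto\varphi_h(B\cos z)$ is bounded by one and has total variation at most 2 over a period. So we also have $|a_l|\le C/(l+1)$. By (9),
$$|(E_n-E)[\varphi_h(\varepsilon)u]|\le C\sqrt r\,\eta_d\log d+4e^{-d/2}(E_n|u|+E|u|)\le C/d^2 .\qquad∎$$

### A.3 Proof of lemma 3

There is nothing to prove if $S$ is empty. Otherwise let $u=W^Tv$ with $\|v\|=1$, and put $\Gamma(t)=-E_n[\psi_\tau(\varepsilon-tu)u]$. This is a subgradient of the convex function $t\mapsto E_n\rho_\tau(\varepsilon-tu)$. If $\Gamma(t)>0$, then no minimizer has the form $\alpha^0+t'v$ with $t'>t$.

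Since $E[\psi_\tau(\varepsilon)W]=0$, inequality (2) gives $|\Gamma(0)|\le2\delta$. For $t>0$,
$$\Gamma(t)-\Gamma(0)=E_n\big[|u|\{1(0\le\varepsilon<tu)+1(tu\le\varepsilon<0)\}\big].$$

Set $b_0=\sqrt2M^2$, $a_0=1/(8M^3b_0)$ and $z=a_0t$. Define
$$G_\pm(u)=\pm\frac u2+\frac{u^2}{2b_0}-\frac{u^4}{2b_0^3}-a_0 .$$
Because $|u|\ge u^2/b_0-u^4/b_0^3$, we have $G_\pm(u)\le\max(\pm u,0)-a_0$. Thus $G_\pm(u)\le|u|$, and $G_\pm(u)$ is positive only when $\pm tu>z$. It follows that
$$\Gamma(t)-\Gamma(0)\ge E_n\big[1(0\le\varepsilon<z)G_+(u)+1(-z\le\varepsilon<0)G_-(u)\big].$$

By (2), replacing $E_n$ with $E$ on the right costs at most $C\delta$. For $z\le1/M$, the conditional probabilities of the two intervals lie in $[z/M,Mz]$ and differ by at most $Mz^2$. The population expectation is therefore at least
$$z\Big(\frac1{M^2b_0}-\frac{M^2}{b_0^3}-2Ma_0\Big)-M^2z^2=\frac z{4M^2b_0}-M^2z^2 .$$
Hence $\Gamma(t)\ge ct-C\delta$ for all $t$ below a constant, uniformly in $v$. For small $\delta$ this gives $\|\hat\alpha-\alpha^0\|\le C\delta$.

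Now write $W^T(\hat\alpha-\alpha^0)=tu$ with $0\le t\le C\delta$. The two scores differ by at most one, and they differ only if $|\varepsilon|\le t|u|$. Splitting the range of $|\varepsilon|$ dyadically and using (2), we obtain
$$E_n1(|\varepsilon|\le t|u|)\le E_n1(|\varepsilon|\le\delta)+\sum_{l\ge0}\frac{t^2}{4^l\delta^2}E_n[1(|\varepsilon|\le2^{l+1}\delta)u^2]\le C\delta+C\sum_{l\ge0}2^{-l}\delta .\qquad∎$$

### A.4 Proof of lemma 4

Choose $A_1\ge10B$ so large that $\delta\le h/M^2$, and take $h_0\le1/M$.

Away from zero, $\varphi_h-\psi_\tau$ is odd, and it equals $-\int_{y/h}^\infty K$ at $y>0$. Assumption 3.4 gives $|g(y\mid X)-g(-y\mid X)|\le2M^2y$ for all $y>0$. Therefore
$$|E[\varphi_h(\varepsilon)-\psi_\tau(\varepsilon)\mid X]|\le M^2h^2\int_0^\infty x^2K(x)\,dx\le Ch^2 .$$
Together with (3), this proves the first claim.

For the second claim we may assume that $S$ is nonempty. Let $u=W^Tv$ with $\|v\|=1$. The function $\Gamma(t)=-E_n[\varphi_h(\varepsilon-tu)u]$ is nondecreasing, and $|\Gamma(0)|\le Ch^2$ by the first claim. On $[-2h,2h]$ we have $\varphi_h'\ge K(2)/h>0$. Hence, for $t>0$,
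$$\Gamma(t)-\Gamma(0)\ge\frac{K(2)}hE_n\big[1(|\varepsilon|\le h)\min(tu^2,h|u|)\big]\ge\frac{K(2)t}hE_n\Big[1(|\varepsilon|\le h)\Big(u^2-\frac{t^2}{h^2}u^4\Big)\Big].$$

By (2), $E_n[1(|\varepsilon|\le h)u^2]\ge h/M^2$ and $E_n[1(|\varepsilon|\le h)u^4]\le3M^2h$. It follows that $\Gamma(t)\ge ct-Ch^2$ for $t\le h/(3M^2)$. If $\tilde\alpha=\alpha^0+tv$ with $t\ge0$, then $\Gamma(t)=0$. For $h_0$ small enough, this forces $t\le Ch^2$.

For these $t$ and $v$, Taylor's theorem and the boundedness of $K'$ give
$$E_n|\varphi_h(\varepsilon-tu)-\varphi_h(\varepsilon)|\le\frac thE_n[K(\varepsilon/h)|u|]+\frac{Ct^2}{h^2}E_nu^2 .$$
We have $K(x)\le C\sum_{l\ge1}l^{-5}1(|x|\le l)$. By (2) and $|u|\le1+u^2$, we also have $E_n[1(|\varepsilon|\le lh)|u|]\le Clh$. The right side is thus at most $Ct+Ct^2/h^2\le Ch^2$. ∎

### A.5 Proof of lemma 5

Here $E$ refers to $P_{j,b,\lambda}$. We have $W=(X_1,\dots,X_m)^T$, $V=X_j$ and $\varepsilon=Y-U$. Let $\hat G$ be the sample Gram matrix of $(W,V)$, let $\|\cdot\|_F$ be the Frobenius norm, and define
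$$\Delta^2=\|\hat G-I\|_F^2+\sum_{l\in\{1,\dots,m,j\}}\sup_\alpha\big|(E_n-E)[\psi_\tau(Y-W^T\alpha)X_l]\big|^2 .$$

For i.i.d. data and a class of sets with VC dimension $v_0$, the expected squared uniform deviation is at most $Cv_0/n$ (van der Vaart and Wellner, 1996, theorems 2.6.4 and 2.14.1). The sets $\{Y<W^T\alpha\}\cap\{X_l=1\}$ form a class of VC dimension at most $m+2$, and likewise with $X_l=-1$. Also $E\|\hat G-I\|_F^2\le k^2/n$. Hence $E\Delta^2\le Ck^2/n$.

If $\|v\|\le m^{-1/2}$, then $|W^Tv|\le1$, and (5) gives
$$E[\psi_\tau(\varepsilon-W^Tv)W]=-\frac vL,\qquad E[\psi_\tau(\varepsilon-W^Tv)V]=\frac bL+\lambda E\cos(\omega W^Tv).$$
The second expectation is within $|\lambda|\omega\|v\|\le C\|v\|$ of $b/L+\lambda$.

Suppose that $L\Delta<m^{-1/2}$. In every direction, the subgradient $\Gamma(t)$ of section A.3 is at least $t/L-\Delta$ for $0\le t\le m^{-1/2}$. Hence $\|\hat\alpha-\alpha^0\|\le L\Delta$. Since $\Delta\le1/10$, we also have $\|\hat\theta\|+|\hat\sigma^2-1|\le C\Delta$. Together these bounds give
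$$\Big|\hat q_j-\frac{b/L+\lambda}{s_\tau}\Big|\le C_1\Delta,$$
where we may take $C_1\ge2L$.

For $x\le1/m$, the event $\Delta\le x/C_1$ implies $L\Delta<m^{-1/2}$. Markov's inequality for $\Delta^2$ completes the proof. ∎
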